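# A Quantum Idempotent Theorem: Unitaries and Projectors of Bounded Pauli ℓ₁-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the structure of the $n$-qubit unitaries and projectors whose Pauli $\ell_1$-norm is at most a constant $L$, uniformly in $n$. Every such unitary is exactly a product of at most $C(L)$ evolutions $e^{\mathrm iH}$ on the same qubits, where each $H$ has Pauli $\ell_1$-norm at most one. Hence a family of unitaries has bounded Pauli $\ell_1$-norm if and only if its members are ancilla-free products of Pauli rotations of bounded total angle.

Every such projector, after taking its direct sum with boundedly many stabilizer projectors and zero blocks, is conjugate to another bounded direct sum of stabilizer projectors and zero blocks. The conjugating circuit has bounded total angle. This is a noncommutative version of the Green–Sanders theorem on Boolean functions of small spectral norm. It implies that the rank of the projector is a signed sum of boundedly many powers of two.

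All bounds depend only on $L$. They come from a compactness argument and are not explicit.

## 1 Introduction

The Pauli $\ell_1$-norm of an operator $A=\sum_x A(x)\sigma^x$ is $\|A\|_{1,P}=\sum_x|A(x)|$. It sets the cost of linear combinations of unitaries (Childs and Wiebe, 2012) and of randomized Hamiltonian simulation (Campbell, 2019), and it measures magic (Campbell, 2011). It is also the quantum counterpart of the spectral norm, which governs the learning algorithm of Kushilevitz and Mansour (1993).

Honjani and Heidari (2026) proposed a bound $\|U\|_{1,P}\le L$ as a structural assumption for learning a unitary. They showed that $\mathrm{poly}(L,1/\epsilon)$ queries suffice when the error is measured on inputs with maximally mixed marginal, while diamond distance requires $\Omega(2^{n/2})$ queries.

To know what such theorems cover, one has to know the class. Their examples have two sources. One is continuous: evolutions under Hamiltonians of bounded norm, and products of many small Pauli rotations. The other is algebraic: stabilizer projectors have norm one, and they produce multi-controlled phases and Grover reflections. This leads to a basic question: *do these two sources account for all unitaries and all projectors of bounded Pauli $\ell_1$-norm?*

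For diagonal projectors, that is, for Boolean functions, the answer is the theorem of Green and Sanders (2008a). A Boolean function of bounded spectral norm is a signed sum of boundedly many indicators of subspaces. General projectors and unitaries come in continuous families and do not commute, so neither that statement nor its proof carries over. This work gives a positive answer for both.

### 1.1 Summary of the main results

The *total angle* of an $n$-qubit unitary is
$$\mathrm{ang}(U)=\inf\Big\{\sum_j|\theta_j| : U=\prod_j e^{\mathrm i\theta_j\sigma^{x_j}}\Big\}.$$
The infimum is over exact finite products of Pauli rotations on the same $n$ qubits, and the identity is allowed as an axis. This is the circuit form of the $\ell_1$ cost of Nielsen (2006).

First, we characterize unitaries. The following is abbreviated from Theorem 1 in Section 7.

**Result 1.** *Every unitary with $\|U\|_{1,P}\le L$ equals $e^{\mathrm iH_1}\cdots e^{\mathrm iH_l}$, where $\|H_j\|_{1,P}\le1$ and $l\le C_1(L)$. Consequently $\ln\|U\|_{1,P}\le \mathrm{ang}(U)\le C_1(L)$.*

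Thus the class studied by Honjani and Heidari consists exactly of the bounded-time evolutions under time-dependent Hamiltonians of bounded Pauli $\ell_1$-norm.

It is easy to *implement* $U$ with total angle $O(L)$ using a clean ancilla, by evolving under $|1\rangle\langle0|\otimes U+|0\rangle\langle1|\otimes U^\dagger$. That gives no factorization of $U$ itself, and factorization can be obstructed in similar algebras. For example, the shift in $\ell_1(\mathbb Z)$ is a unitary of norm one, but its winding number prevents it from being a product of exponentials.

Second, we characterize projectors, or equivalently the quantum Boolean functions $I-2\Pi$. The following is abbreviated from Theorem 2 in Section 7.

**Result 2.** *For every projector with $\|\Pi\|_{1,P}\le L$ there are $m\le C_2(L)$ and a unitary $V$ on $m+n$ qubits, with $\mathrm{ang}(V)\le C_2(L)$, such that*
$$V\,(\Pi\oplus S_2\oplus\dots\oplus S_{2^m})\,V^\dagger=S'_1\oplus\dots\oplus S'_{2^m},$$
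*where each $S_j$ and $S'_j$ is a stabilizer projector or zero.*

Conversely, such an identity bounds $\|\Pi\|_{1,P}$. The summands on the left play the role of the negative terms in the Green–Sanders theorem. Neither they nor $V$ can be omitted.

Third, we obtain an arithmetic constraint on dimensions, abbreviated from Corollary 1 in Section 8.

**Result 3.** *The rank of a projector with $\|\Pi\|_{1,P}\le L$ is a signed sum of $O_L(1)$ powers of two. Conversely, every signed sum of $t$ powers of two that lies in $[0,2^n]$ is the rank of an $n$-qubit projector of norm at most $t$.*

The constants are independent of $n$. We do not obtain explicit values for them, or an efficient algorithm that finds the decompositions.

The plan of the proof follows the work of Taylor (1971, 1973) on commutative measure algebras. We assemble a hypothetical sequence of counterexamples into one element of a limit algebra. Damping its Pauli coefficients by a multiplicative function preserves unitarity, and we damp as far as possible while keeping a counterexample. Additive combinatorics then shows that the smallest remaining coefficients are spread over a Pauli subgroup, where linear algebra suffices.

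The difficulty is to remove the other coefficients. Taylor uses the Gelfand spectrum and its Čech cohomology, which are unavailable here. We prove a noncommutative gluing theorem instead (Proposition 1). Its key estimate is that one can interpolate between any number of dampings at once, with a loss of unitarity that does not depend on their number.

| Work | Objects | Conclusion |
|---|---|---|
| Green and Sanders (2008a) | Diagonal projectors of bounded norm | Signed sums of subspace indicators, with an explicit bound |
| Taylor (1971) | Idempotent and invertible measures on a fixed abelian group | Reduction to group algebras |
| Honjani and Heidari (2026) | Bounded evolutions and stabilizer constructions | These have bounded norm |
| Theorem 1 | All unitaries of bounded norm | Bounded total angle |
| Theorem 2 | All projectors of bounded norm | Stabilizer decomposition up to bounded total angle |

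*Table 1: Structural results for $\ell_1$-bounded objects.*

**Organization.** Section 2 discusses related work and Section 3 gives preliminaries. Section 4 constructs the limit algebra. Section 5 treats the smallest coefficients, and Section 6 proves the gluing theorem. Section 7 proves the main theorems. Section 8 gives consequences and examples, and Section 9 concludes.

## 2 Related Work

Cohen (1960) classified the idempotent measures on locally compact abelian groups. Green and Sanders (2008a,b) proved versions that are uniform over finite groups, and Sanders (2020) improved the bounds. The non-abelian theorem of Sanders (2011) and the work of Goh and Hatami (2025) on Schur multipliers concern scalar functions under pointwise multiplication. The algebras in those results are therefore commutative. We know of no earlier uniform classification of arbitrary projectors or unitaries in the Pauli $\ell_1$-algebra.

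The closest work in method is Taylor (1971, 1973), who recovered Cohen's theorem and described invertible measures up to exponentials. From it we take the use of semicharacters, the passage to a minimal one, and the principle that an isolated semicharacter carries a group algebra. We prove the versions we need directly. The use of the Balog–Szemerédi–Gowers and Ruzsa theorems for such problems is due to Green and Sanders (2008a). Other classical arguments are credited where they occur.

On the quantum side, Montanaro and Osborne (2010) introduced quantum Boolean functions. Grewal and Liang (2025) learn unitaries whose Pauli spectrum is sparse or lies in a small subgroup. Inverse theorems for pure states, such as that of Arunachalam and Dutt (2025), find a stabilizer state with large overlap. Our conclusions are exact identities and apply to projectors of every rank.

## 3 Preliminaries

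**Notation.** An unmarked norm of an operator on qubits is its Pauli $\ell_1$-norm. A projector is a Hermitian idempotent. We write $\mathrm{spr}$ for spectral radius and $\mathbb T$ for the unit circle.

### 3.1 Pauli decomposition

We label the Hermitian Pauli operators $\sigma^x$ by $x\in\mathbb F_2^{2n}$, so that $\sigma^x\sigma^y$ is a phase times $\sigma^{x+y}$. For a subgroup $G\le\mathbb F_2^{2n}$, let $\mathcal A(G)$ be the span of $\{\sigma^x:x\in G\}$. We identify an operator with its coefficient function. The modulus $|a|$, inequalities, supports and the convolution $*$ always refer to coefficients. Then
$$|ab|\le|a|*|b|,\qquad |a^\dagger|=|a|. \tag{1}$$

A *stabilizer projector* is the average of an abelian group of signed Pauli operators that does not contain $-I$. It has norm one and its rank is a power of two. The identity is included.

**Lemma 1.** *For $U$ unitary and $H$ Hermitian, $\|U\|\le e^{\mathrm{ang}(U)}$ and $\mathrm{ang}(e^{\mathrm iH})\le\|H\|$.*

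*Proof.* The first bound follows from (1). For the second, Trotter products of total angle $\|H\|$ converge to $e^{\mathrm iH}$. By the inverse function theorem for $(\theta_x)\mapsto\prod_xe^{\mathrm i\theta_x\sigma^x}$, the remaining factor is an exact product of rotations whose total angle tends to zero. ∎

After a Clifford conjugation, any subgroup $\Gamma$ consists of all Pauli operators on some qubits and all $Z$-strings on some others. So $\mathcal A(\Gamma)$ is a direct sum of $|\Gamma|/d^2$ blocks $M_d(\mathbb C)$ for some $d$, and each block contains a stabilizer projector that has rank one in that block. For a matrix $a$ over $\mathcal A(\Gamma)$, with blocks $a_\chi$, put
$$\|a\|_\Gamma^2=d\sum_\chi\|a_\chi\|_F^2. \tag{2}$$
By Parseval's identity this is $|\Gamma|$ times the sum of the squared moduli of all coefficients of all entries. Hence every entry of $a$ has Pauli $\ell_1$-norm at most $\|a\|_\Gamma$.

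### 3.2 Rounding in Banach $*$-algebras

Let $B$ be a unital Banach algebra with an isometric involution. A matrix over $B$ is normed by the largest row or column sum of the norms of its entries. The following consequences of power series calculus are standard.

**Fact 1.**

(a) If $1-b^\dagger b$ and $1-bb^\dagger$ have spectral radius below one, then $\mathrm{pol}(b)=b(b^\dagger b)^{-1/2}$ is unitary. The map $\mathrm{pol}$ is real-analytic, fixes unitaries, and commutes with continuous unital $*$-homomorphisms. If $b$ is Hermitian and $\|b^2-b\|<1/4$, then $\mathrm{rd}(b)=\frac12(1+\mathrm{pol}(2b-1))$ is a projector.

(b) If $u$ is unitary and $\mathrm{spr}(u-1)<1$, then $\log u$ is anti-Hermitian. So the identity component $\mathcal U_0(B)$ of the unitary group is open in that group. It consists of the finite products of elements $e^{\mathrm iH}$ with $H$ Hermitian. We write $u\sim v$ when $u$ and $v$ lie in the same component.

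(c) If $p,q$ are projectors with $\|p-q\|<1$, then $\mathrm{pol}(z)$ conjugates $p$ to $q$, where $z=qp+(1-q)(1-p)$. Indeed $zp=qz$, and $z^\dagger z=zz^\dagger=1-(p-q)^2$ commutes with $p$.

### 3.3 Projectors and loops

Identify two projectors in matrix algebras over $B$ if they are unitarily conjugate after padding with zeros. These classes form a semigroup under $\oplus$. Let $\mathcal K(B)$ be its Grothendieck group.

The next lemma is the Toeplitz index from the proof of Bott periodicity in Atiyah (1968). We include a proof because we need unitary conjugacy in algebras that are not $C^*$-algebras.

**Lemma 2.** *There is a homomorphism $\mathrm{ind}$ from the unitary group of $C(\mathbb T,B)$ to $\mathcal K(B)$ that vanishes on the identity component and has the following properties.*

*(a) The loop $\zeta\mapsto1-p+\zeta p$ has index $[p]$, for every projector $p\in B$.*

*(b) If $u-1$ takes values in a closed $*$-ideal $J$, then $\mathrm{ind}(u)=[q]-[q_0]$, where $q_0$ is a diagonal $0/1$ matrix and $q-q_0$ has entries in $J$.*

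*Proof.* First let $u=\sum_lu_l\zeta^l$ be smooth. Consider the Banach $*$-algebra of $\mathbb Z\times\mathbb Z$ matrices over $B$ with bounded row and column sums. It contains the unitary $L_u=(u_{i-j})$ and the diagonal projector $P$ onto the negative indices.

Put $Q=L_uPL_u^\dagger$. The entries of $Q-P=[L_u,P]L_u^\dagger$ are absolutely summable. As a summable family they depend continuously on $u$ in the norm $\sum_l(1+|l|)\|u_l\|$. So the compression $Q_m$ of $Q$ to the indices in $[-m,m)$ satisfies $\|Q_m^2-Q_m\|\to0$ and $\|Q_{m+1}-1\oplus Q_m\oplus0\|\to0$. By Fact 1(c),
$$\mathrm{ind}(u):=[\mathrm{rd}(Q_m)]-m[1]$$
is independent of $m$ for large $m$, and is locally constant in $u$.

The construction extends to matrix-valued loops and is additive on direct sums. The usual rotation path from $u\oplus v$ to $uv\oplus1$ shows that it is a homomorphism.

Every component of continuous loops contains a smooth loop, namely $\mathrm{pol}$ of a Fejér mean. This smoothing preserves the hypothesis of (b). A smooth loop in the identity component is a product of exponentials of smooth anti-Hermitian loops: approximate the exponents and apply Fact 1(b) to the remainder. Such a loop has index zero, so $\mathrm{ind}$ extends to continuous loops.

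In (a), $Q-P$ has the single nonzero entry $p$ at position $(0,0)$. In (b), $Q\equiv P$ modulo $J$. ∎

### 3.4 Additive energy

We use the following combination of the Balog–Szemerédi–Gowers theorem (Gowers, 1998) and the theorem of Ruzsa (1999).

**Fact 2.** For every $c>0$ there is $c'>0$ with the following property. If a subset $A$ of a finite $\mathbb F_2$-vector space has at least $c|A|^3$ solutions of $a_1+a_2=a_3+a_4$, then some subgroup $\Gamma$ satisfies $|A\cap\Gamma|\ge c'\max(|A|,|\Gamma|)$.

## 4 The Limit Algebra and Its Semicharacters

### 4.1 Construction

Fix subgroups $G_r\le\mathbb F_2^{2n_r}$ for $r\in\mathbb N$, and a nonprincipal ultrafilter on $\mathbb N$. Limits in $r$ and the phrase "for most $r$" refer to this ultrafilter. Let $\mathbf A$ be the Banach $*$-algebra of bounded sequences $a_r\in\mathcal A(G_r)$, normed by $\lim\|a_r\|$, modulo null sequences. Modulus, order and convolution are defined termwise, and (1) still holds.

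Fix $\mu\in\mathbf A$ with $\mu\ge\delta_0$, and put
$$\nu=e^{-\|\mu\|}\sum_{l\ge0}\mu^{*l}/l!,\qquad \mathcal P=\{a\in\mathbf A: |a|\le C\mu^{*l}\text{ for some }C,l\}.$$
The closure $\mathsf A$ of $\mathcal P$ is closed under both the operator product and convolution. Unless $*$ is written, products are operator products.

The element $\nu$ is represented by probability distributions $\nu_r$. They define a Loeb probability measure, also called $\nu$, on the ultraproduct $\Omega$ of the groups $G_r$ (Loeb, 1975; Elek and Szegedy, 2012). Every bounded measurable function on $\Omega$ is almost everywhere the limit of a bounded sequence of functions $f_r$ on $G_r$, and its integral is $\lim\sum_xf_r(x)\nu_r(x)$. Therefore $f\mapsto(f_r\nu_r)$ extends to an identification of $L^1(\nu)$ with $\mathsf A$.

We regard elements of $\mathsf A$ as measures on $\Omega$. Note that $0$ is an atom of $\nu$. For $u\in L^\infty(\nu)$ and $a,b\in\mathsf A$, write
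$$\langle u,a\rangle=\int u\,da,\qquad (b\cdot u)(x)=\int u(x+y)\,db(y).$$
Then $\langle b\cdot u,a\rangle=\langle u,a*b\rangle$, so $u\mapsto b\cdot u$ is weak-$*$ continuous.

Statements about almost every *pair* refer to the Loeb measure of $\nu_r\otimes\nu_r$. The function $u(x+y)$ is defined for almost every pair, because $\nu*\nu\in\mathsf A$.

### 4.2 Semicharacters

**Definition 1.** A *semicharacter* is a function $h\in L^\infty(\nu)$ such that $0\le h\le1$, $h(0)=1$, and $h(x+y)=h(x)h(y)$ for almost every pair. The set of semicharacters is $\Delta$.

The set $\Delta$ is closed under products, positive powers and monotone limits. In particular, if $h\in\Delta$ then $1_{\{h>0\}}$ and $1_{\{h=1\}}$ are in $\Delta$.

Let $T_h$ multiply coefficients by $h$. It is a unital $*$-endomorphism of $\mathsf A$, since
$$\|T_h(ab)-T_h(a)T_h(b)\|\le\iint|h(x+y)-h(x)h(y)|\,d|a|\,d|b|=0.$$
It respects convolution for the same reason.

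The next lemma needs proof because the Loeb $\sigma$-algebra on pairs can be larger than the product $\sigma$-algebra. We use the conditioning argument known as correlation rounding (Raghavendra and Tan, 2012).

**Lemma 3.** *Let $0\le h\le1$ and $h(0)=1$. Then $h\in\Delta$ if and only if $\langle h,a*b\rangle=\langle h,a\rangle\langle h,b\rangle$ for all $a,b\in\mathsf A$. Consequently $\Delta$ is weak-$*$ compact.*

*Proof.* Necessity is clear. Assume the identity, and put $\phi(x,y)=h(x+y)-h(x)h(y)$. Choose representatives $h_r$ with values in $[0,1]$, and define $\phi_r$ from them. The function $\phi$ is orthogonal to all products $f(x)g(y)$ of bounded functions. Hence
$$\sup_{|f|,|g|\le1}\Big|\sum_{x,y}\phi_r(x,y)f(x)g(y)\nu_r(x)\nu_r(y)\Big|\to0. \tag{3}$$

Let $Z=\langle h,\nu\rangle>0$ and fix $m$. Draw $X_1,\dots,X_{2m}\in G_r$ with probability proportional to $h_r(\sum_jx_j)\prod_j\nu_r(x_j)$. These variables are exchangeable. Since $\nu^{*l}\cdot h=Z^lh$, the normalizing constant tends to $Z^{2m}$, and
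$$\mathbb E\,\phi_r(X_1,X_2)\to Z^{-2}\iint\phi(x,y)\,h(x+y)=Z^{-2}\iint\phi^2 .$$

Let $p_j$ be the conditional law of $X_j$ given $X_{<j}$. Put $d_j=\mathbb E\,D(p_j\|\nu_r)$, where $D$ is relative entropy. Exchangeability gives
$$d_{j+1}-d_j=I(X_j;X_{j+1}\mid X_{<j})\ge0.$$
The chain rule and $h_r\le1$ give $\sum_jd_j\le2m\ln(1/Z)+o(1)$. So $d_{m+1}\le\beta:=2\ln(1/Z)+1$ for most $r$, and some $j\le m$ has $d_{j+1}-d_j\le\beta/m$. By Pinsker's inequality and exchangeability, the law of $(X_1,X_2)$ is within $\sqrt{2\beta/m}$ of $\mathbb E[p_j\otimes p_j]$ in $\ell_1$.

For $K>1$, the expected $p_j$-mass of $\{p_j>K\nu_r\}$ is at most $(\beta+1)/\ln K$. Discarding this set and applying (3) gives
$$Z^{-2}\iint\phi^2\le\sqrt{2\beta/m}+2(\beta+1)/\ln K.$$
Let $m$ and $K$ tend to infinity. ∎

### 4.3 Finding semicharacters

**Definition 2.** A measurable set $E\subseteq\Omega$ is *absorbing* if $x\in E$ implies $x+y\in E$ for almost every pair.

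The elements of $\mathsf A$ supported on an absorbing set $E$ form a closed $*$-ideal $J_E$. If $0\in E$, then $J_E=\mathsf A$. Let $\Delta_E$ be the compact set of semicharacters that vanish on $E$. For $a\ge0$ the sequence $a^{*l}(E^c)$ is submultiplicative, and we put
$$\rho_E(a)=\lim_l a^{*l}(E^c)^{1/l}=\inf_l a^{*l}(E^c)^{1/l}.$$

**Lemma 4.**

*(a) If $E$ is absorbing, $0\notin E$ and $a\in\mathsf A$ is nonnegative, then some $h\in\Delta_E$ has $\langle h,a\rangle\ge\rho_E(a)$.*

*(b) If there are absorbing sets $E_m$ with $\nu(E_m)>0$ and $\nu(E_m)\to0$, then there are semicharacters $h\ne1$ with $\langle h,\nu\rangle$ arbitrarily close to one.*

*Proof.* Let $\mathcal C$ be the weak-$*$ closed cone of functions $u\ge0$ such that $b\cdot u\le\|b\|u$ for all $b\ge0$. It is preserved by $u\mapsto b\cdot u$ for $b\ge0$, and it contains $1_{E^c}$ for every absorbing $E$. Evaluating at $0$ shows that $\|u\|_\infty=u(0)$ on $\mathcal C$.

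We begin with the extreme point argument of Choquet and Deny (1960). Suppose that $a\ge c\nu$ for some $c>0$, and that the compact convex set
$$\{u\in\mathcal C:\ u(0)=1,\ a\cdot u=\rho u,\ u|_E=0\} \tag{4}$$
is nonempty. Let $h$ be an extreme point. For $0\le b\le a$, both terms of $\rho h=b\cdot h+(a-b)\cdot h$ are nonnegative multiples of elements of (4). So $b\cdot h=\langle h,b\rangle h$. Such $b$ span a dense subspace, and Lemma 3 gives $h\in\Delta_E$. Also $\langle h,a\rangle=\rho$.

To produce elements of (4), take $\rho>\rho_E(a)$ and set
$$u=\sum_{l\ge0}\rho^{-l}\,a^{*l}\cdot1_{E^c}\in\mathcal C,\qquad\text{so that}\qquad a\cdot u=\rho\,(u-1_{E^c}).$$
Suppose that along a sequence of choices of $(\rho,E)$, the number $\rho$ converges and $u(0)\to\infty$. Then every weak-$*$ cluster point of $u/u(0)$ is an eigenfunction in $\mathcal C$ for the limiting eigenvalue, and it equals one at $0$.

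For (a), first assume $a\ge c\nu$. Keep $E$ fixed and let $\rho$ decrease to $\rho_E(a)$, which is at least $a(\{0\})>0$. Then $u(0)\ge\sum_l(\rho_E(a)/\rho)^l\to\infty$, which proves the claim. For general $a$, apply this to $a+c\nu$, let $c\to0$, and use compactness of $\Delta_E$.

For (b), fix $0<\rho<1$ and discard the finitely many $E_m$ that contain $0$. If some $\rho_{E_m}(\nu)\ge\rho$, part (a) gives $h\ne1$ with $\langle h,\nu\rangle\ge\rho$. Otherwise use the pairs $(\rho,E_m)$ with $a=\nu$. For each $l$ we have $\nu^{*l}(E_m^c)\to1$, so $u(0)\to\infty$. Now (4) with $E=\emptyset$ gives a semicharacter with $\langle h,\nu\rangle=\rho$. ∎

## 5 The Smallest Coefficients

Throughout this section we assume that the semicharacter $1$ is isolated:
$$\text{there is }\delta>0\text{ such that }\langle h,\nu\rangle\le1-\delta\text{ for all }h\in\Delta\setminus\{1\}. \tag{5}$$

Call a matrix over $\mathbf A$ *flat* if there are subgroups $\Gamma_r\le G_r$ and representatives $a_r$ over $\mathcal A(\Gamma_r)$ for which $\|a_r\|_{\Gamma_r}$ is bounded.

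**Lemma 5.** *Under (5), there is an absorbing set $E$ with $\nu(E)>0$ such that every matrix over $J_E$ is a limit of flat matrices.*

*Proof.* For nonnegative sequences, write $s\lesssim t$ if there is a constant $C$ with $s_r\le Ct_r$ for most $r$. For $x=(x_r)\in\Omega$ put $p(x)=(\nu_r(x_r))_r$. The pairs with $\nu_r(x+y)>K\nu_r(x)$ have mass at most
$$K^{-1}\sum_{x,y}\nu_r(x+y)\nu_r(y)=1/K.$$
So $p(x+y)\lesssim p(x)$ for almost every pair, and each set $E_t=\{x:p(x)\lesssim t\}$ is absorbing.

Let $t^{(m)}_r$ be the least number such that $\{x:\nu_r(x)\le t^{(m)}_r\}$ has mass at least $1/m$. Then $\nu(E_{t^{(m)}})\ge1/m$ and $\nu\{p<t^{(m)}\}\le1/m$.

Suppose that for every $m$ there is $m'$ with $t_r^{(m')}/t_r^{(m)}\to0$. Then $0<\nu(E_{t^{(m')}})\le1/m$, and Lemma 4(b) contradicts (5). Hence some $t=t^{(m)}$ satisfies $t\lesssim t^{(m')}$ for all $m'$. It follows that $t\lesssim p(x)$ almost everywhere. We take $E=E_t$.

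The sets $B^C_r=\{\nu_r\ge t_r/C\}$ have size at most $C/t_r$. As $C\to\infty$ they exhaust $\nu$, and therefore they exhaust the mass of any fixed element of $\mathsf A$.

Choose $C_0$ so that $A_r=\{t_r/C_0\le\nu_r\le C_0t_r\}$ has mass bounded below. Then $|A_r|=\Theta(1/t_r)$, and the uniform distributions on $A_r$ define an element $\omega_A\in\mathsf A$. For large $C$, more than half the mass of $\omega_A*\omega_A$ lies on $B^C$. By the Cauchy–Schwarz inequality, $A_r$ satisfies the hypothesis of Fact 2 for most $r$, with a constant independent of $r$. We obtain subgroups $\Gamma'_r\le G_r$ such that both $\Gamma'_r$ and $A'_r=A_r\cap\Gamma'_r$ have size $\Theta(1/t_r)$.

Fix $\epsilon>0$. For large $C$, the measure $\nu*\omega_{A'}\in\mathsf A$ gives $B^C$ mass more than $1-\epsilon/2$. So for all $x$ outside a set of $\nu_r$-mass at most $\epsilon$, at least half of $x+A'_r$ lies in $B_r^C$. These $x$ lie in at most $2|B^C_r|/|A'_r|=O(1)$ cosets of $\Gamma'_r$. The cosets generate a subgroup $\Gamma_r$ with $|\Gamma_r|=O(1/t_r)$ and $\nu_r(\Gamma_r)\ge1-\epsilon$.

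Any matrix over $J_E$ can be approximated, for large $K$, by one whose entries satisfy $|a|\le K\nu$ and are supported on $\{p\le Kt\}$. Restricting these entries to $\Gamma_r$ changes each by at most $K\epsilon$. The result is flat, since its coefficients are at most $K^2t_r=O(1/|\Gamma_r|)$. ∎

Let $\mathcal S\le\mathcal K(\mathbf A)$ be the subgroup generated by the classes of sequences of stabilizer projectors in $\mathcal A(G_r)$.

**Lemma 6.** *Let $E$ be as in Lemma 5.*

*(a) Every unitary in $1+J_E$ belongs to $\mathcal U_0(\mathbf A)$.*

*(b) If $q$ is a projector, $q_0$ is a diagonal $0/1$ matrix, and $q-q_0$ has entries in $J_E$, then $[q]-[q_0]\in\mathcal S$.*

*Proof.* The polar factor of a matrix is a nearest unitary in Frobenius norm. So for $w$ unitary and $a$ over $\mathcal A(\Gamma)$,
$$\|\mathrm{pol}(w+a)-w\|_\Gamma\le2\|a\|_\Gamma \tag{6}$$
whenever the left side is defined.

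(a) Let $u$ be the unitary, and take a flat $a$ close to $u-1$. By Fact 1, $u\sim u':=\mathrm{pol}(1+a)$. By (6), $u'-1$ is flat. Write $u'_r=e^{\mathrm iH_r}$, with $H_r\in\mathcal A(\Gamma_r)$ having spectrum in $(-\pi,\pi]$. Since $|\theta|\le\frac\pi2|e^{\mathrm i\theta}-1|$ on this interval,
$$\|H_r\|\le\|H_r\|_{\Gamma_r}\le\tfrac\pi2\|u'_r-1\|_{\Gamma_r}=O(1).$$
Thus $u'$ is an exponential in $\mathbf A$.

(b) Take a flat Hermitian $a$ close to $q-q_0$, and replace $q$ by $\mathrm{rd}(q_0+a)$. This preserves $[q]$. By (6) with $w=2q_0-1$, we now have projectors $q_r$ with $\|q_r-q_0\|_{\Gamma_r}\le C$.

For ordinary projectors, $|\mathrm{rank}\,P-\mathrm{rank}\,Q|\le\|P-Q\|_F^2$. By (2), the absolute rank differences of $q_r$ and $q_0$, summed over the blocks, are at most $C^2/d$. For each unit of difference, append a rank-one stabilizer projector of that block to the matrix of lower rank, and a zero to the other. We obtain projectors $P_r,Q_r$ with equal ranks in every block and $\|P_r-Q_r\|_{\Gamma_r}^2\le2C^2$.

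In each block, rotate the range of $P_r$ onto that of $Q_r$ through their principal angles $\theta_j\in[0,\pi/2]$. The generator has squared Frobenius norm $2\sum\theta_j^2$, while the difference of the projectors has squared norm $2\sum\sin^2\theta_j$. So $e^{\mathrm iH_r}P_re^{-\mathrm iH_r}=Q_r$ with
$$\|H_r\|_{\Gamma_r}\le\tfrac\pi2\|P_r-Q_r\|_{\Gamma_r}=O(1).$$
The number of projectors appended on each side is the same for most $r$. Hence $(P_r)$ and $(Q_r)$ are unitarily conjugate over $\mathbf A$, which proves (b). ∎

## 6 Gluing

This section shows that, modulo $J_E$ and up to homotopy, a unitary is a product of its dampings by semicharacters in $\Delta_E$ and their inverses. Assumption (5) is not used. Let $Y$ be a point or the circle. Tensor products are algebraic.

**Proposition 1.** *Let $U\in C(Y)\otimes\mathcal P$ be unitary, with $|U(y)|\le\mu$ for all $y$, and let $E$ be absorbing. There is a finite product $W$ of unitaries $(T_gU)^{\pm1}$, with $g\in\Delta_E$, such that $UW\sim V$ in $C(Y,\mathsf A)$ for some unitary $V$ taking values in $1+J_E$.*

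If $0\in E$ there is nothing to prove, so assume $0\notin E$. Define the submultiplicative seminorm
$$\|b\|_E=\max_{h\in\Delta_E}\langle h,|b|\rangle\le\|b\|.$$
By (1) and Lemma 4(a),
$$\mathrm{spr}_{\mathsf A/J_E}(b)\le\rho_E(|b|)\le\|b\|_E. \tag{7}$$
It will therefore be enough to construct a homotopy for this seminorm.

### 6.1 Weighted seminorms

Put $\Lambda=\|\mu\|\ge1$, $\epsilon=1/(6\Lambda)$ and $\eta=\epsilon/\Lambda$. For a $0/1$-valued $g\in\Delta_E$ and $\delta>0$, let
$$O(g,\delta)=\{h\in\Delta_E:\langle h,(1-g)\mu\rangle<\delta\}.$$
These sets are weak-$*$ open. For each $\delta$ they cover $\Delta_E$, because $h\in O(1_{\{h>0\}},\delta)$.

We use compactness twice. First choose a finite cover $O(g_1,\epsilon),\dots,O(g_k,\epsilon)$. Then put $\eta'=\eta^{2^{k-1}}$ and choose a second finite cover by sets $O(g',\epsilon\eta')$.

The functions $g_j$ and $g'$ partition $\Omega$ into cells $\Omega_1,\dots,\Omega_M$ on which all of them are constant. Put
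$$\mu_i=1_{\Omega_i}\mu,\qquad m_i=\|\mu_i\|,\qquad B_i=\{j\in[k]:g_j=0\text{ on }\Omega_i\}.$$
For $\alpha\in\mathbb Z_{\ge0}^M$, write $m^\alpha=\prod_im_i^{\alpha_i}$, and let $\mu^{*\alpha}$ be the corresponding convolution product of the $\mu_i$.

Call a set $X\subseteq[M]$ *$j$-admissible* if $\sum_{i\in X:\,j\in B_i}m_i\le2\epsilon$, and define
$$v_j(\alpha)=\min_{X\ j\text{-admissible}}\ \sum_{i\notin X}\alpha_i .$$
For any nonnegative linear combination $v$ of the $v_j$, define on $\mathcal P$
$$N_v(b)=\inf\Big\{\sum_\alpha c_\alpha m^\alpha\eta^{v(\alpha)}\ :\ |b|\le\sum_\alpha c_\alpha\mu^{*\alpha}\Big\},$$
where the sums are finite and $c_\alpha\ge0$.

We call a submultiplicative, $\dagger$-invariant seminorm on $\mathcal P$ a *gauge*. Since $v$ is superadditive, $N_v$ is a gauge. It increases with $|b|$ and decreases with $v$. For $v=0$ we have $N_0(b)\ge\|b\|$.

**Lemma 7.** *For $b\in\mathcal P$, $\|b\|_E\le\max_jN_{2^{k-1}v_j}(b)$.*

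*Proof.* Given $h\in\Delta_E$, choose $g'$ in the second cover with $h\in O(g',\epsilon\eta')$. Then choose $j$ with $g'\in O(g_j,\epsilon)$. Let $X=\{i:\langle h,\mu_i\rangle>\eta'm_i\}$.

The cells of $X$ on which $g'=0$ have $\mu$-mass at most $\epsilon$. So do the cells on which $g'=1$ and $g_j=0$. Hence $X$ is $j$-admissible, and
$$\langle h,\mu^{*\alpha}\rangle=\prod_i\langle h,\mu_i\rangle^{\alpha_i}\le m^\alpha(\eta')^{v_j(\alpha)}.$$
Apply this to any majorant of $|b|$. ∎

For $s\in[0,1]^k$, let $U_s$ be obtained by multiplying the coefficients of $U$ by
$$\gamma_s=\prod_j\big(1-s_j(1-g_j)\big).$$
At the vertex that indicates $S\subseteq[k]$, this is the unitary $T_{g_S}U$, where $g_S=\prod_{j\in S}g_j$. The next lemma is the key estimate. Its decay rate does not depend on $k$.

**Lemma 8.** *Let $S\supseteq\{j:0<s_j<1\}$ and $v=\sum_{j\in S}v_j$. For all $l\ge1$, and at every point of $Y$,*
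$$N_v\big((1-U_s^\dagger U_s)^l\big)\le2^{kM}\,2^{-l}.$$
*The same bound holds for $1-U_sU_s^\dagger$.*

*Proof.* Let $U^{(i)}$ be the restriction of $U$ to $\Omega_i$. Since each $g_j$ is a semicharacter, $\gamma_s$ equals $\prod_{j\in B_i\cup B_{i'}}(1-s_j)$ on the support of $U^{(i)\dagger}U^{(i')}$. Multiplying the coefficients in $U^\dagger U=1$ by $\gamma_s$ therefore gives
$$1-U_s^\dagger U_s=\sum_{i,i'}\kappa_{ii'}\,U^{(i)\dagger}U^{(i')},\qquad \kappa_{ii'}=\prod_{j\in B_i\cup B_{i'}}(1-s_j)\Big(1-\prod_{j\in B_i\cap B_{i'}}(1-s_j)\Big).$$
For $j\in B_i$ put $\pi_{ij}=s_j\prod_{j'\in B_i}(1-s_{j'})$. Then
$$0\le\kappa_{ii'}\le\sum_{j\in B_i\cap B_{i'}}\pi_{ij},\qquad\sum_{j\in B_i}\pi_{ij}\le1,\qquad\pi_{ij}=0\text{ for }j\notin S.$$
The middle sum is at most $te^{-t}$ with $t=\sum_{j\in B_i}s_j$.

For each choice of $j$-admissible sets $X_j$, $j\in S$, define a vector $z$ by $z_i=\eta^{|\{j\in S:\,i\notin X_j\}|}$. There are at most $2^{kM}$ such vectors, and $\eta^{v(\alpha)}=\max_zz^\alpha$. For each of them and each $j\in S$,
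$$\sum_{i':\,j\in B_{i'}}m_{i'}z_{i'}\le2\epsilon+\eta\Lambda=3\epsilon.$$
Consequently
$$\sum_{i,i'}\kappa_{ii'}\,m_iz_i\,m_{i'}z_{i'}\le\sum_im_i\sum_{j\in B_i}\pi_{ij}\cdot3\epsilon\le3\epsilon\Lambda=\tfrac12.$$
The $l$-th convolution power of $\sum\kappa_{ii'}\mu_i*\mu_{i'}$ majorizes $|(1-U_s^\dagger U_s)^l|$. Bounding $\max_z$ by $\sum_z$ in its weight proves the claim. The proof for $1-U_sU_s^\dagger$ is identical. ∎

### 6.2 Merging two families

Consider a parameter space $T=[0,1]^l\times Y$. Its *far boundary* is the set where some cube coordinate equals one.

A *gauge field* assigns a gauge $N_\tau$ to each $\tau\in T$. We require that $N_\tau$ depend only on the set of positive cube coordinates, that it decrease as this set grows, and that it equal $N_0$ at the origin of the cube. In particular $N_{\tau'}\le N_\tau$ for all $\tau'$ near $\tau$.

Let $\mathcal B(N)$ be the completion of $C(T)\otimes\mathcal P$, modulo null elements, in the seminorm $\sup_\tau N_\tau(b(\tau))$. Let $\mathcal R$ be the ideal of elements of $C(T)\otimes\mathcal P$ that vanish on the far boundary, and let $\mathcal B^\circ(N)$ be its closure in $\mathcal B(N)$.

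A *pinned unitary* for $N$ is a unitary $F\in1+\mathcal B^\circ(N)$. It is also a pinned unitary for every smaller gauge field. Since $N_0\ge\|\cdot\|$, its value at the origin defines a unitary $F(0)\in C(Y,\mathsf A)$.

The following lemma is modelled on the matrix factorization lemma of Cartan (1940).

**Lemma 9.** *Let $N^1,N^2\ge N^{12}$ be gauge fields. Suppose there is a constant $C$ such that, whenever $N^{12}_\tau(b)<c$, one can write $b=b_1+b_2$ with $N^i_\tau(b_i)<Cc$. Let $F_1,F_2$ be pinned unitaries for $N^1,N^2$ that are joined by a path of pinned unitaries for $N^{12}$. Then there is a pinned unitary $F$ for $\max(N^1,N^2)$ with $F(0)\sim F_1(0)$.*

*Proof.* We first split families. Let $b\in\mathcal R$ have norm below $c$ in $\mathcal B(N^{12})$. For each $\tau$, choose $b_\tau\in\mathcal P$ with
$$N^1_\tau(b_\tau)<Cc,\qquad N^2_\tau(b(\tau)-b_\tau)<Cc,$$
taking $b_\tau=0$ on the far boundary. Both inequalities persist, with the same $b_\tau$, on a neighbourhood of $\tau$. If $\tau$ is not on the far boundary, take the neighbourhood disjoint from it. A partition of unity gives $b=b_1+b_2$ in $\mathcal R$, where $b_i$ has norm at most $Cc$ in $\mathcal B(N^i)$.

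This has two consequences.

(i) Every anti-Hermitian $x\in\mathcal B^\circ(N^{12})$ is the sum of the images of anti-Hermitian elements $x_i\in\mathcal B^\circ(N^i)$ of norm at most $2C\|x\|$. To see this, write $x$ as a rapidly convergent series in $\mathcal R$, split each term, and take anti-Hermitian parts.

(ii) If $y_i\in\mathcal B^\circ(N^i)$ have the same image in $\mathcal B(N^{12})$, they come from a single element of $\mathcal B^\circ(\max(N^1,N^2))$. To see this, approximate $y_i$ by $r_i\in\mathcal R$ and split $r_1-r_2=e_1+e_2$. Then $r_1-e_1=r_2+e_2$ approximates both.

By Fact 1(b), $F_1F_2^{-1}$ is a product of exponentials of anti-Hermitian elements of $\mathcal B^\circ(N^{12})$. Approximate the exponents by anti-Hermitian elements of $\mathcal R$, and let $R$ be the resulting product. It is pinned for $N^1$, and $R(0)\sim1$. In $\mathcal B(N^{12})$ we have $R^{-1}F_1F_2^{-1}=e^x$, with $x\in\mathcal B^\circ(N^{12})$ anti-Hermitian and as small as we wish.

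Split $x$ by (i). Then $e^x=e^{x_1}e^{x'}e^{x_2}$, where $x'$ is anti-Hermitian and $\|x'\|=O(\|x\|^2)$. Repeating this gives convergent infinite products, and so $e^x=A_1A_2$. Here $A_i$ is pinned for $N^i$ and $A_i(0)\sim1$.

The unitaries $A_1^{-1}R^{-1}F_1$ and $A_2F_2$ now agree in $\mathcal B(N^{12})$. By (ii) they define one element $F$. It is unitary because $\mathcal B(\max(N^1,N^2))$ embeds isometrically in $\mathcal B(N^1)\oplus\mathcal B(N^2)$. Finally, $F(0)\sim F_1(0)$. ∎

### 6.3 Proof of Proposition 1

For $1\le j\le k$, define a gauge field on the cube with coordinates $(t,s_{j+1},\dots,s_k)$ by
$$N^{(j)}=\begin{cases}N_u,&t=0,\\ \max_{i\le j}N_{u+2^{j-1}v_i},&t>0,\end{cases}\qquad\text{where } u=\sum_{i>j:\ s_i>0}v_i .$$
We construct a pinned unitary for $N^{(1)}$, and then merge the coordinates one at a time.

**Step 1: the initial family.** Writing $t=s_1$, the field $N^{(1)}$ is $N_v$ with $v=\sum_{i:s_i>0}v_i$. For $S\subseteq[k]$, let $s^S$ be $s$ with the coordinates in $S$ set to one. Lemma 8 and Fact 1(a) show that the family $s\mapsto U_{s^S}$ has a unitary polar part $P_S\in\mathcal B(N^{(1)})$.

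In the free group on letters $\xi_S$, let $\varphi_j$ be the endomorphism $\xi_S\mapsto\xi_{S\cup\{j\}}$. Define
$$w_0=\xi_\emptyset,\qquad w_j=w_{j-1}\,\varphi_j(w_{j-1})^{-1}.$$
The $\varphi_j$ commute and are idempotent, so $\varphi_j(w_k)=1$ for every $j$. The letter $\xi_\emptyset$ occurs in $w_k$ only as its first letter.

Let $F^{(1)}$ be $w_k$ evaluated at $\xi_S=P_S$. Then $F^{(1)}(0)=UW$, with $W$ of the form required in the proposition.

At a point $\tau$ with $s_j=1$, the values of $P_S$ and $P_{S\cup\{j\}}$ agree in the completion of $\mathcal P$ for $N^{(1)}_\tau$. So $F^{(1)}$ has value $1$ there. If $b\in C(T)\otimes\mathcal P$ is within $\delta$ of $F^{(1)}-1$, it follows that $N^{(1)}_\tau(b(\tau))<2\delta$ on a neighbourhood of the far boundary. Multiplying $b$ by a cutoff function shows that $F^{(1)}-1\in\mathcal B^\circ(N^{(1)})$. Thus $F^{(1)}$ is pinned.

**Step 2: merging coordinates.** Suppose that $F^{(j)}$ is pinned for $N^{(j)}$, where $j<k$. We work on the cube with coordinates $(t,s)=(t,s_{j+2},\dots,s_k)$. Put $\lambda=2^{j-1}$ and $u=\sum_{i>j+1:\,s_i>0}v_i$. For $t>0$ define
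$$N^{12}=\max_{i\le j}N_{u+\lambda v_i+\lambda v_{j+1}},$$
$$N^1=\max\Big(N^{12},\ \max_{i\le j}N_{u+2\lambda v_i}\Big),\qquad N^2=\max\big(N^{12},\ N_{u+2\lambda v_{j+1}}\big).$$
For $t=0$, let all three equal $N_u$.

We check the splitting hypothesis of Lemma 9. It is trivial for $t=0$. Let $t>0$ and $N^{12}_\tau(b)<c$. For each $i\le j$, choose a majorant of $|b|$ whose weight for $u+\lambda v_i+\lambda v_{j+1}$ is below $c$. Write it as $p_i+p'_i$, where $p_i$ collects the terms with $v_i(\alpha)\ge v_{j+1}(\alpha)$. Then
$$N_{u+2\lambda v_i}(p_i)<c,\qquad N_{u+2\lambda v_{j+1}}(p'_i)<c.$$
Let $b_2$ be $b$ with its modulus truncated at $\sum_ip'_i$, and put $b_1=b-b_2$. Then $|b_1|\le p_i$ for every $i$, and $|b_1|,|b_2|\le|b|$. So the hypothesis holds with $C=k$.

Now let $(c_1,c_2)$ travel along the two segments from $(1,0)$ through $(1,1)$ to $(0,1)$, and consider the families
$$(t,s)\longmapsto F^{(j)}(c_1t,\ c_2t,\ s).$$
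Each substitution preserves far boundaries and is a contraction from $\mathcal B(N^{(j)})$ to $\mathcal B(N^{12})$. The image of an element of $C(T)\otimes\mathcal P$ depends continuously on $(c_1,c_2)$, and by density so does the image of any element. We therefore have a path of pinned unitaries for $N^{12}$.

At $(1,0)$ and $t>0$, the gauge pulled back from $N^{(j)}$ is $\max_{i\le j}N_{u+\lambda v_i}\ge N^1$. At $(0,1)$ it is $N_{u+v_{j+1}}\ge N^2$. So the endpoints are pinned for $N^1$ and $N^2$ respectively. Since $\max(N^1,N^2)\ge N^{(j+1)}$, Lemma 9 gives a pinned unitary $F^{(j+1)}$ for $N^{(j+1)}$ with $F^{(j+1)}(0)\sim F^{(j)}(0)$.

**Step 3: conclusion.** Put $V_1=F^{(k)}(0)$, so that $V_1\sim UW$. Let $\mathcal D$ be the completion of $C(Y,\mathsf A)$ in the seminorm $\sup_y\|b(y)\|_E$. By Lemma 7, $F^{(k)}$ defines a path of unitaries in $\mathcal D$ from $V_1$ to $1$. So $V_1$ is a product of exponentials of anti-Hermitian elements of $\mathcal D$.

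Approximate the exponents in $C(Y,\mathsf A)$ and divide $V_1$ by the resulting product. This gives a unitary $V_2\sim V_1$ with $\|V_2(y)-1\|_E<1$ for all $y$.

By (7) and Fact 1(b), $V_2$ has a continuous anti-Hermitian logarithm modulo $J_E$. Lift it to $x\in C(Y,\mathsf A)$ by choosing the representative supported on $E^c$. This lift is anti-Hermitian. Then $V=V_2e^{-x}$ takes values in $1+J_E$, and $V\sim UW$. ∎

## 7 The Structure Theorems

Both theorems hold inside any Pauli subgroup $G\le\mathbb F_2^{2n}$. Taking $G=\mathbb F_2^{2n}$ gives Results 1 and 2.

**Theorem 1.** *For every $L$ there is $C_1(L)$ such that the following holds for all $n$ and $G$. Every unitary $U\in\mathcal A(G)$ with $\|U\|_{1,P}\le L$ is a product of at most $C_1(L)$ factors $e^{\mathrm iH}$, with $H\in\mathcal A(G)$ Hermitian and $\|H\|_{1,P}\le1$. In particular $\mathrm{ang}(U)\le C_1(L)$.*

**Theorem 2.** *For every $L$ there is $C_2(L)$ such that the following holds for all $n$ and $G$. Let $\Pi\in\mathcal A(G)$ be a projector with $\|\Pi\|_{1,P}\le L$. There are $m\le C_2(L)$ and a unitary $V\in M_{2^m}(\mathcal A(G))$, with $\mathrm{ang}(V)\le C_2(L)$ as an operator on $m+n$ qubits, such that*
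$$V\,(\Pi\oplus S_2\oplus\dots\oplus S_{2^m})\,V^\dagger=S'_1\oplus\dots\oplus S'_{2^m}. \tag{8}$$
*Each $S_j$ and $S'_j$ is zero or a stabilizer projector in $\mathcal A(G)$. Conversely, (8) implies $\|\Pi\|_{1,P}\le2^me^{2\,\mathrm{ang}(V)}$.*

We first prove their limiting form.

**Proposition 2.** *Every unitary $U\in\mathbf A$ lies in $\mathcal U_0(\mathbf A)$. Every projector $p\in\mathbf A$ has $[p]\in\mathcal S$.*

*Proof.* Suppose that $U$, respectively $p$, is a counterexample. Take $\mu=\delta_0+|U|$, respectively $\mu=\delta_0+2|p|$. Call $h\in\Delta$ *bad* if $T_hU$, respectively $T_hp$, is also a counterexample. By Fact 1, the bad set is both open and closed in $\Delta$ for the $L^1(\nu)$ metric.

The infimum of a chain in $\Delta$ is the $L^1$-limit of a decreasing sequence from the chain. So Zorn's lemma gives a minimal bad $h$. The path $h^t$, for $1\le t\le\infty$, is $L^1$-continuous and ends at $1_{\{h=1\}}$. This endpoint is therefore bad, and minimality shows that $h$ is $0/1$-valued.

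Apply $T_h$ to the counterexample and to $\mu$. The new $\nu$ is proportional to $h\nu$. The new semicharacters, extended by zero, are old semicharacters below $h$. We may therefore assume that $1$ is the only bad semicharacter. Since the bad set is open, (5) holds. Take $E$ from Lemma 5. As $\nu(E)>0$, no element of $\Delta_E$ is bad.

In the unitary case, apply Proposition 1 with $Y$ a point. All factors of $W$ lie in $\mathcal U_0(\mathbf A)$, and so does $V$ by Lemma 6(a). Hence $U\in\mathcal U_0(\mathbf A)$, a contradiction.

In the projector case, apply Proposition 1 to the loop $U(\zeta)=1-p+\zeta p$. Take indices over $\mathsf A$ and map them to $\mathcal K(\mathbf A)$. By Lemma 2(a), $\mathrm{ind}(U)=[p]$, and each factor of $W$ has index $\pm[T_gp]\in\mathcal S$. By Lemmas 2(b) and 6(b), $\mathrm{ind}(V)\in\mathcal S$. Hence $[p]\in\mathcal S$, a contradiction. ∎

*Proof of Theorem 1.* Suppose the theorem fails for some $L$. Choose unitaries $U_r\in\mathcal A(G_r)$ of norm at most $L$ that are not products of at most $r$ such factors. By Proposition 2, $(U_r)=\prod_{j\le l}e^{\mathrm iH_j}$ in $\mathbf A$. After subdividing the factors, we may assume $\|H_j\|\le1/2$.

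Choose Hermitian representatives $H_{j,r}$. The unitaries $(\prod_je^{\mathrm iH_{j,r}})^{-1}U_r$ tend to $1$ in Pauli $\ell_1$-norm. By Fact 1(b), $U_r$ is a product of $l+1$ factors of the required form for most $r$. This is a contradiction. The bound on $\mathrm{ang}(U)$ follows from Lemma 1. ∎

*Proof of Theorem 2.* Suppose that projectors $\Pi_r\in\mathcal A(G_r)$ of norm at most $L$ fail the conclusion with constant $r$. Put $p=(\Pi_r)$. By Proposition 2 and the definition of $\mathcal K(\mathbf A)$, there is a projector $e$ such that $p\oplus S\oplus e$ and $S'\oplus e$ are unitarily conjugate after padding with zeros. Here $S$ and $S'$ are finite direct sums of sequences of stabilizer projectors.

Add the summand $1-e$ to both sides. The unitary
$$\begin{pmatrix}e&1-e\\1-e&e\end{pmatrix}$$
conjugates $e\oplus(1-e)$ to $1\oplus0$. Permuting the summands and padding with zeros now gives (8) over $\mathbf A$, for some $m$.

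Apply $\mathrm{pol}$ to representatives of the conjugating unitary. This gives unitaries $V_r$ of bounded norm that satisfy (8) up to an error tending to zero. Fact 1(c) removes the error and keeps the norms bounded. Matrix units have Pauli $\ell_1$-norm one, so $V_r$ has bounded Pauli $\ell_1$-norm on $m+n_r$ qubits. By Theorem 1 its total angle is bounded, a contradiction.

For the converse, the right side of (8) has norm at most $2^m$. Conjugate by $V^\dagger$, use Lemma 1, and take the first diagonal block. Taking a block does not increase the norm. ∎

## 8 Special Cases and Examples

### 8.1 Ranks and degeneracies

**Corollary 1.** *The rank of a projector with $\|\Pi\|_{1,P}\le L$ is a signed sum of at most $2^{C_2(L)+1}$ powers of two. Conversely, if $R\in[0,2^n]$ is a signed sum of $t$ powers of two with nonnegative exponents, then some $n$-qubit projector of rank $R$ has norm at most $t$.*

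*Proof.* For the first claim, take the trace of (8).

For the second, merge equal powers and write $R=\sum_j\pm2^{a_j}$ with $a_1>a_2>\cdots$. Consecutive partial sums are the endpoints of dyadic intervals. So the indicator of $[0,R)$ is a signed sum of at most $t$ indicators of dyadic intervals. Restricted to $[0,2^n)$, each of these is zero or a diagonal stabilizer projector. ∎

For instance, the least norm of an $n$-qubit projector of rank $\lfloor2^n/3\rfloor$ tends to infinity with $n$.

The corollary also constrains Hamiltonians that satisfy $\|e^{\mathrm itH}\|_{1,P}\le L$ for all $t$. Every eigenprojector of such an $H$ is a limit of time averages of $e^{\mathrm it(H-\lambda)}$, so it has norm at most $L$. Hence every degeneracy of $H$ is a signed sum of $O_L(1)$ powers of two.

### 8.2 Boolean functions

Let $G$ be the group of $Z$-strings. Then $\mathcal A(G)$ is commutative, and the partial trace of (8) over the $m$ extra qubits gives
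$$\Pi=\sum_jS'_j-\sum_jS_j.$$
Diagonal stabilizer projectors are indicators of affine subspaces. Thus Theorem 2 contains the Green–Sanders theorem, without its explicit bound.

### 8.3 Circuits

For bounded total angle, ancillas and postselection can always be removed.

**Corollary 2.** *Let $W$ be a unitary on $n$ qubits and any number of ancillas, with $\mathrm{ang}(W)\le A$. Suppose that $(\langle\phi|\otimes I)\,W\,(|\psi\rangle\otimes I)=\beta U$, where $\phi,\psi$ are unit vectors on the ancillas, $\beta\ne0$, and $U$ is unitary. Then $\mathrm{ang}(U)\le C_1(e^A/|\beta|)$.*

*Proof.* Matrix elements of Pauli operators have modulus at most one, so $|\beta|\,\|U\|\le\|W\|\le e^A$. Apply Theorem 1. ∎

Honjani and Heidari (2026) call a unitary *nearly $(s,\epsilon)$-sparse* if its coefficients outside some set of size at most $s$ have $\ell_1$-mass at most $\epsilon$. They observe that products of small rotations have this property. By Theorem 1, such products approximate every unitary of bounded norm.

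**Corollary 3.** *Let $U$ be an $n$-qubit unitary with $\|U\|_{1,P}\le L$, and let $0<\epsilon<1/2$. Then $U$ is within diamond distance $\epsilon$ of an ancilla-free product of $O_L(n/\epsilon^2)$ Pauli rotations of total angle at most $C_1(L)$. This product is nearly $(s,\epsilon)$-sparse with $s=(n/\epsilon)^{O_L(\log(1/\epsilon))}$.*

*Proof.* Put $C=C_1(L)$. By Chen et al. (2021, Theorem 1), if $\|H\|\le1$ then $e^{\mathrm iH}$ is within diamond distance $\delta$ of a product of $O(n/\delta^2)$ Pauli rotations of total angle $\|H\|$. Apply this with $\delta=\epsilon/C$ to each factor in Theorem 1, and let $R$ be the total number of rotations.

Expand each rotation as $\cos\theta+\mathrm i\sin\theta\,\sigma^x$, and put $l=\lceil eC+\ln(1/\epsilon)\rceil$. The terms with more than $l$ sines have mass at most $\sum_{j>l}C^j/j!\le e^{eC-l}\le\epsilon$. At most $(R+1)^l$ terms remain. ∎

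### 8.4 The form of Theorem 2

**Example 1 (the extra summands are needed).** The projector $I-|0^n\rangle\langle0^n|$ has norm below two. Its rank $2^n-1$ is not a sum of fewer than $n$ powers of two.

**Example 2 (the conjugation is needed).** The projector $\frac12(I+\cos\theta\,Z+\sin\theta\,X)$ has norm below two. If $\cos\theta$ is irrational, it is not an integer combination of stabilizer projectors.

**Example 3 (rank does not determine the projector).** The projectors onto $|0^n\rangle$ and $|+^n\rangle$ have norm one and equal rank. A unitary $V$ that conjugates one to the other has $\|V\|_{1,P}\ge2^{n/2}$, because $|\langle+^n|\sigma^x|0^n\rangle|=2^{-n/2}$ for every $x$.

## 9 Conclusion and Future Work

Bounded evolutions and stabilizer projectors account for all unitaries and projectors of bounded Pauli $\ell_1$-norm on qubits, in the sense of Theorems 1 and 2. The decompositions are exact and their bounds do not depend on the number of qubits.

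The main open problem is quantitative. Our proof gives no rate for $C_1(L)$ or $C_2(L)$, and we do not know whether the total angle is polynomial in $L$. It would also be useful to compute the factorization efficiently from a description of $U$, and to extend the theorems to qudits.
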